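# Layer-wise Fair Federated Learning with Bounded Merging and Absent Clients: The Tight Round Complexity of Conflict-Free Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLF (Pan et al., 2024) updates a federated model along a direction that conflicts with no client's gradient in any layer, and it merges layers when this is impossible. Its convergence theorem assumes that all clients are online and allows unlimited merging. We remove both restrictions with a new merging rule and determine the resulting cost up to an absolute constant.

Consider $K\ge2$ layers and $m\ge2$ clients with positive $L$-smooth losses and initial gap $\Delta$. Each client is online at least once every $\tau$ rounds and reports its exact loss and gradient at the broadcast model. We require that no step increase any client's loss, whether or not that client is online, and that every step be conflict-free on groups of at most $k$ layers. Let $r=\min\{m,K\}$. If $k<r$, Pareto stationarity is unreachable in general. If $k\ge r$ and $\varepsilon^2/(L\Delta)$ is below an absolute constant, the worst-case number of rounds needed to reach an $\varepsilon$-Pareto stationary model is

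$$\Theta\Big(\big(\rho\sqrt\tau+\tau\sqrt\rho\big)\frac{L\Delta}{\varepsilon^2}\Big),\qquad \rho=\Big\lceil\frac{K-r+1}{k-r+1}\Big\rceil .$$

This holds with or without FedLF's fairness objective. The lower bound already holds for convex losses and covers randomized methods. For strongly convex losses without the fairness objective, our method converges linearly. A new rule is necessary, because the original one can fail on strongly convex quadratics.

## A Theoretical Analysis and Proof

Section A.1 describes the obstacles to a layer-wise convergence theorem and constructs the new update. Section A.2 proves convergence, the rates, and the matching lower bound. Section A.3 compares the results with earlier work.

### A.1 Analysis of the Layer-wise Fair Direction

The model $\omega\in\mathbb R^n$ is divided into $K$ layers. A subscript $l$ or $B$ denotes the fragment of a vector on a layer $l$ or on a set of layers $B$. There are $m\ge 2$ clients, with losses $F=(F_1,\dots,F_m)$ and gradients $g_i=\nabla F_i$. Pan et al. [8] consider the two problems

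$$\min_\omega\ (F_1(\omega),\dots,F_m(\omega)),\tag{1}$$

$$\min_\omega\ (F_1(\omega),\dots,F_m(\omega),P(\omega)),\qquad P=-\cos(\vec1,F).\tag{2}$$

Since $\nabla P=0$ wherever all losses are equal, Problem (2) can have stationary points that Problem (1) lacks. We treat both problems. Define

$$g_0=\frac{\|F\|}{3\sqrt m}\nabla P,\qquad \sigma(\omega)=\operatorname{dist}\big(0,\operatorname{conv}\{g_i(\omega):i\in I\}\big),$$

where $I=\{1,\dots,m\}$ for Problem (1) and $I=\{0,\dots,m\}$ for Problem (2). A model is Pareto stationary exactly when $\sigma=0$, and we call it $\varepsilon$-Pareto stationary when $\sigma\le\varepsilon$. Using $\nabla P$ in place of $g_0$ would increase $\sigma$ by a factor of at most $\max\{1,3\sqrt m/\|F\|\}$.

In round $t=0,1,\dots$, the server broadcasts $\omega^t$, and each online client returns $F_i(\omega^t)$ and $g_i(\omega^t)$. The server then chooses $\omega^{t+1}$, using all reports received so far.

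**Assumption 1.** Each $F_i$ is positive and has an $L$-Lipschitz gradient, and $\min_i\big(F_i(\omega^0)-\inf F_i\big)\le\Delta$.

**Assumption 2.** Each client is online at least once in any $\tau$ consecutive rounds.

The next definition states the guarantee that FedLF aims for, with a limit on merging.

**Definition.** A step $h=\omega^{t+1}-\omega^t$ is *$k$-safe* if:

- (S1) no objective of the problem increases;
- (S2) the layers can be partitioned into groups of at most $k$ layers so that each group $B$ has either $h_B=0$ or $g_{i,B}(\omega^t)\cdot h_B<0$ for all $i\in I$.

Both conditions refer to the true losses and gradients of all clients, including absent ones. The partition may change from round to round.

There are three challenges. The fairness objective need not be globally smooth. A common descent direction may exist although no single layer has one. The stored gradients of absent clients also become inaccurate as the model moves.

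**[Previous tries].** In FedLF, $-d_l$ is the minimum-norm point of $\operatorname{conv}\{g_{1,l},\dots,g_{m,l},\nabla_lP\}$, and layer $l$ is merged with a neighbor only if $d_l=0$. Theorem 1 of [8] asserts convergence to Pareto stationarity when all clients are online and

$$0<\eta^t\le2\min_i\frac{|g_i\cdot d^t|}{L_i\|d^t\|^2},\tag{3}$$

where $L_i$ is a smoothness constant of $F_i$. This merging rule has to be changed.

**Proposition 1.** There are three positive, strongly convex quadratic losses on two layers and a starting point with the following property. For every step size sequence satisfying (3), no accumulation point of FedLF is Pareto stationary for Problem (1) or (2).

Proof: Let layer $l\in\{1,2\}$ have parameters $(z_l,x_l)$, and put

$$f_1=1+\tfrac12\|z\|^2+2\|x\|^2+2x_1-x_2,\qquad f_2=1+\tfrac12\|z\|^2+2\|x\|^2-x_1+2x_2,$$

and $f_3=2(f_1+f_2)-2$. All three functions are positive. Let $F_i=\kappa f_i$. The function $P$ does not depend on $\kappa>0$.

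On $Q=\{x=0,\ z\in[0,1]^2\}$ we have $f_1=f_2=f\in[1,2]$ and

$$P=-\frac{2+R}{\sqrt{3(2+R^2)}},\qquad R=4-\frac2f\ge2 .$$

The derivative $\pi(f)$ of this expression with respect to $f$ is positive. By symmetry, $\nabla P=\pi(f)(\nabla f_1+\nabla f_2)/2$ on $Q$. Choose $\kappa=\min_{[1,2]}\pi$.

On $Q$, the four fragments in layer $l$ are

$$\kappa(z_l,2),\qquad\kappa(z_l,-1),\qquad\kappa(4z_l,2),\qquad\pi(f)\,(z_l,\tfrac12).$$

Each has first coordinate at least $\kappa z_l$, and their hull contains $(\kappa z_l,0)$. Hence $d_l=-(\kappa z_l,0)$. Since $L_1\ge4\kappa$, condition (3) gives $\eta^t\le1/(2\kappa)$. Each step therefore multiplies $z$ by a number in $[\frac12,1)$. Rescaling $d^t$, as FedLF does, leaves the displacements allowed by (3) unchanged.

Starting from $x=0$ and $z=(1,1)$, FedLF never merges and never leaves $Q$. At every point of $Q$, the direction $-(1,1)$ in $x$ strictly decreases all four objectives. Q.E.D.

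**[Analysis].** The scaling in the definition of $g_0$ resolves the first challenge. It requires no uniform positive lower bound on the losses.

**Lemma 1.** Under Assumption 1, $g_0$ is $L$-Lipschitz, and

$$g_0=\frac13\sum_{i=1}^mq_ig_i,\qquad q_i=\frac1m\Big(\frac{F_i\sum_jF_j}{\|F\|^2}-1\Big),\qquad\|q\|_1\le1.\tag{4}$$

Proof: Let $G=[g_1,\dots,g_m]$, $u=F/\|F\|$ and $e=\vec1/\sqrt m$. Differentiating $P=-e\cdot u$ gives $3g_0=Gq$ with $q=(uu^Te-e)/\sqrt m$. Since $\|uu^Te-e\|\le1$, we obtain (4).

Positivity and smoothness give $\|g_i\|^2\le2LF_i$, so $\|G\|^2\le2L\sqrt m\|F\|$. Along a line traversed at unit speed, $Gq$ is locally Lipschitz, and $\|\dot Gq\|\le L$ almost everywhere. Moreover, $\dot u\perp u$ and $\|\dot u\|\le\|G\|/\|F\|$. The matrix $\dot uu^T+u\dot u^T$ has operator norm $\|\dot u\|$, so

$$\|G\dot q\|\le\frac{\|G\|^2}{\sqrt m\,\|F\|}\le2L.$$

Thus $Gq$ is $3L$-Lipschitz. Q.E.D.

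It follows that $\sigma$ is $L$-Lipschitz for both problems.

**[Combine Layers].** Let $r=\min\{m,K\}$. For $r\le k\le K$, put

$$K'=K-r+1,\qquad k'=k-r+1,\qquad\rho=\lceil K'/k'\rceil .$$

Fix a model, and let $-d$ be the minimum-norm point of $\operatorname{conv}\{g_i:i\in I\}$. This is the steepest common descent direction of [2]. The projection inequality gives $\|d\|=\sigma$ and $g_i\cdot d\le-\sigma^2$ for all $i\in I$. We resolve the second challenge by splitting $d$ into pieces that each use few layers.

**Lemma 2.** If $\sigma>0$, there are at most $\rho$ vectors $d^{(j)}$ and weights $c_j\ge0$, with $\sum_jd^{(j)}=d$ and $\sum_jc_j=1$, such that:

- (a) each $d^{(j)}$ is supported on at most $k$ layers;
- (b) $g_i\cdot d^{(j)}\le-c_j\sigma^2$ for all $i\in I$;
- (c) $\|\sum_j\alpha_jd^{(j)}\|^2\le\sigma^2\sum_j\alpha_jc_j$ whenever all $\alpha_j\in[0,1]$.

Proof: If $k=K$, take the single piece $d$. Otherwise $r=m$.

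For $\theta\in\mathbb R^K$, let $\theta\circ d$ be the vector with fragments $\theta_ld_l$. By (4), the space $V=\operatorname{span}\{g_i:i\in I\}$ has dimension at most $m$, and it contains $d$. Hence

$$W=\{\theta:\ \theta\circ d\perp V\cap d^\perp\}$$

is a subspace of codimension at most $m-1$, and $\vec1\in W$.

*Claim.* Suppose that $\xi\in W$, $\xi\ge0$ and $|\operatorname{supp}\xi|>k$. Then there is $\theta\in W$ with $0\le\theta\le\xi$ and $|\operatorname{supp}\theta|\le k$, such that $\theta_l=\xi_l>0$ for at least $k'$ indices.

Call an index *full* if $\theta_l=\xi_l>0$. Both $0$ and $\xi$ are vertices of the polytope $\{\theta\in W:0\le\theta\le\xi\}$, so a path of edges joins them. Let $\theta$ be the first vertex on this path with at least $k'$ full indices. Let $\bar\theta$ be the midpoint of the edge leading to it.

At most $m$ indices satisfy $0<\bar\theta_l<\xi_l$. Otherwise, the vectors of $W$ supported on these indices would form a space of dimension at least two. A small disc centered at $\bar\theta$ would then lie in the polytope, which is impossible on an edge.

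An index that is full at $\bar\theta$ is also full at the preceding vertex, so there are at most $k'-1$ such indices. Therefore $|\operatorname{supp}\theta|\le|\operatorname{supp}\bar\theta|\le m+k'-1=k$. This proves the claim.

Start from $\xi=\vec1$ and repeatedly subtract the vector given by the claim. Each subtraction removes at least $k'$ indices from the support. After at most $\lceil(K-k)/k'\rceil=\rho-1$ subtractions, the remainder has support of size at most $k$. Thus $\vec1$ is a sum of at most $\rho$ nonnegative vectors $\theta^{(j)}\in W$, each with support of size at most $k$.

Put $d^{(j)}=\theta^{(j)}\circ d$ and $c_j=d^{(j)}\cdot d/\sigma^2$. These weights are nonnegative and sum to one, and (a) holds. By the definition of $W$, the orthogonal projection of $d^{(j)}$ onto $V$ is $c_jd$. Hence $g_i\cdot d^{(j)}=c_j\,g_i\cdot d$, which gives (b).

Finally, $\theta=\sum_j\alpha_j\theta^{(j)}$ lies in $[0,1]^K$. Therefore $\|\theta\circ d\|^2\le(\theta\circ d)\cdot d$, which is (c). Q.E.D.

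**[Protecting Absent Clients].** By (c), pieces of total weight $C$ move the model by at most $\sigma\sqrt C$. Several pieces can therefore be applied before the stored gradients become too inaccurate. This resolves the third challenge. Put

$$N=\min\{\tau,\rho\},\qquad\Lambda=\frac{\tau\rho}{\sqrt N}=\max\{\rho\sqrt\tau,\ \tau\sqrt\rho\},\qquad\gamma=\frac{\sqrt N}{8L\rho}=\frac{\tau}{8L\Lambda}.$$

**Algorithm 1.** The server repeats the following phase, where $y$ is the model at the start of the phase.

1. Keep the model at $y$ until every client has reported there. In the round of the last report, compute $\sigma=\sigma(y)$ and $d$. Also compute the unmerged direction $\hat d$, where $-\hat d_l$ is the minimum-norm point of $\operatorname{conv}\{g_{i,l}(y):i\in I\}$. If $\sigma=0$, stay at $y$ and end the phase.
2. If $\|\hat d\|^2\ge2L\gamma\sigma^2$, take the step $\hat d/L$ and end the phase.
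3. Otherwise, split $d$ by Lemma 2. Among the pieces with $c_j\ge1/(2\rho)$, select $N$, or all of them if there are fewer than $N$. Let $C$ be their total weight, and set
$$\eta=\frac1{2L\sqrt{2\rho C}}.$$
Take the selected steps $\eta d^{(j)}$, one per round, whichever clients are online.

Under Assumption 2, a phase lasts at most $\tau+N-1<2\tau$ rounds.

**Lemma 3.** Under Assumption 1, every step of Algorithm 1 is $k$-safe, with at most one group containing more than one layer. During a phase, the model stays within distance $\sigma(y)/L$ of $y$. The phase decreases every $F_i$ by at least $\gamma\sigma(y)^2$.

Proof: Assume $\sigma>0$. We use Lemma 1 and the fact that $\nabla P$ is a positive multiple of $g_0$.

Consider Step 2. We have $g_{i,l}(y)\cdot\hat d_l\le-\|\hat d_l\|^2$, so (S2) holds with singleton groups. For $\alpha\in[0,1]$ and $i\in I$,

$$g_i(y+\alpha\hat d/L)\cdot\hat d\le-(1-\alpha)\|\hat d\|^2.$$

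Thus no objective increases, and each $F_i$ decreases by at least $\|\hat d\|^2/(2L)\ge\gamma\sigma^2$. Also, $\|\hat d_l\|\le\|d_l\|$ for every $l$, so $\|\hat d\|\le\sigma$.

Consider Step 3. The pieces with $c_j<1/(2\rho)$ have total weight below $1/2$. Since $N\le\rho$,

$$C\ge\min\Big\{\frac N{2\rho},\frac12\Big\}=\frac N{2\rho}.\tag{5}$$

By Lemma 2(c), every point $\omega$ on the polygonal path of the phase satisfies

$$\|\omega-y\|\le\eta\sigma\sqrt C=\frac\sigma{2L\sqrt{2\rho}}.$$

Lemma 2(c) also gives $\|d^{(j)}\|\le\sigma\sqrt{c_j}$. Hence, for every such $\omega$, every selected $j$ and every $i\in I$,

$$g_i(\omega)\cdot d^{(j)}\le-c_j\sigma^2+\frac{\sigma^2\sqrt{c_j}}{2\sqrt{2\rho}}\le-\frac{c_j\sigma^2}2<0.\tag{6}$$

This proves (S1). It also proves (S2), with the support of $d^{(j)}$ as the only moving group. Integrating (6) along the path and using (5), each $F_i$ decreases by at least

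$$\frac{\eta C\sigma^2}2=\frac{\sigma^2\sqrt C}{4L\sqrt{2\rho}}\ge\gamma\sigma^2 .$$

Q.E.D.

### A.2 Convergence Analysis

We first prove convergence, then derive the rates, and finally show that the sublinear rate is optimal.

#### A.2.1 Convergence of Algorithm 1

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $r\le k\le K$. For either Problem (1) or Problem (2), every step of Algorithm 1 is $k$-safe, and $\sigma(\omega^t)\to0$. In particular, every accumulation point is Pareto stationary.

Proof: Safety is given by Lemma 3. Let $y_j$ be the initial model of phase $j$. Apply Lemma 3 to a client attaining the minimum in Assumption 1. This gives

$$\gamma\sum_{j\ge0}\sigma(y_j)^2\le\Delta.\tag{7}$$

Since $\sigma$ is $L$-Lipschitz, Lemma 3 also gives $\sigma(\omega^t)\le2\sigma(y_j)$ throughout phase $j$. The conclusion follows from (7) and the continuity of $\sigma$. Q.E.D.

#### A.2.2 Convergence Rate

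**Theorem 2.** Let Assumptions 1 and 2 hold, and let $r\le k\le K$.

1. For either problem and every $\varepsilon>0$, Algorithm 1 satisfies $\sigma(\omega^t)\le\varepsilon$ at some round
$$t\le16\,\Lambda\,\frac{L\Delta}{\varepsilon^2}.$$
2. For Problem (1) with $\mu$-strongly convex losses,
$$\sigma(\omega^t)^2\le11\,L\Delta\,\exp\Big(-\frac{\mu t}{8L\Lambda}\Big),$$
and $\omega^t$ converges R-linearly to a Pareto optimal model.

Proof: **[Part 1].** Let $j$ be the first index with $\sigma(y_j)\le\varepsilon$. By (7), $j\le\Delta/(\gamma\varepsilon^2)$. Phase $j$ starts no later than round $2\tau j\le16\Lambda L\Delta/\varepsilon^2$.

**[Part 2].** We use the merit function of [12],

$$U(\omega)=\sup_{\omega'}\min_i\big(F_i(\omega)-F_i(\omega')\big).$$

It satisfies $U(\omega^0)\le\Delta$ and

$$\frac{\sigma^2}{2L}\le U\le\frac{\sigma^2}{2\mu}.$$

For the left inequality, take $\omega'=\omega+d/L$. For the right one, bound the minimum over $i$ by the convex combination that defines $d$, and use the strong convexity of that combination.

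Lemma 3 now gives

$$U(y_{j+1})\le U(y_j)-\gamma\sigma(y_j)^2\le(1-2\mu\gamma)U(y_j).$$

Round $t$ belongs to a phase $j\ge t/(2\tau)-1$, and $2\mu\gamma\le1/4$. Therefore

$$\sigma(\omega^t)^2\le4\sigma(y_j)^2\le8L\Delta e^{-2\mu\gamma j}\le8e^{1/4}L\Delta e^{-\mu\gamma t/\tau},$$

which implies the stated bound.

The displacement bounds $\sigma(y_j)/L$ decay geometrically, so the models converge R-linearly. The limit is Pareto stationary. It is thus the unique minimizer of a convex combination of the losses, and so it is Pareto optimal. Q.E.D.

**Remarks.** If $m\le K$, merging $m$ layers suffices at any depth, even with the fairness objective. If also $k\ge(K+m-1)/2$, then $\rho\le2$. Collecting fresh gradients before every step would give the factor $\rho\tau$ in place of $\Lambda$, so reusing stored gradients saves a factor $\sqrt{\min\{\rho,\tau\}}$.

Lemma 3 holds for every participation pattern. Suppose that each round independently samples $\nu$ clients uniformly. The waiting time in Step 1 then exceeds $t$ with probability at most $me^{-\nu t/m}$, so its mean is at most $\tau=1+\lceil(m/\nu)(1+\ln m)\rceil$. With this $\tau$, Part 1 bounds the expected number of rounds.

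Pan et al. also claim a linear rate with the fairness objective present. The next proposition shows why Part 2 excludes that case.

**Proposition 2.** There is a one-parameter instance with two positive, $2$-strongly convex, $6$-smooth losses and full participation for which the following holds. Every deterministic method that is safe for Problem (2) on all such instances has $\sigma(\omega^t)\ge c_0(t+1)^{-2}$ for all $t$, where $c_0>0$ is absolute.

Proof: Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(x)=\min\{x_+,1\}$. Take

$$F_2=f=1+(x+1)^2,\qquad F_1=2f+\chi,\qquad x^0=\tfrac12 .$$

When $F_1/F_2>1$, the objective $P$ is a function of this ratio with positive derivative.

Suppose that $x^0\ge\dots\ge x^t=x>0$. By (S2), $x^{t+1}=x-h$ for some $h\ge0$. Adding $\frac12(x-\cdot)_+^2$ to $F_1$ keeps the instance in the class and changes no report so far. Condition (S1) on this modified instance gives

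$$f(x-h)\le f(x),\qquad\frac{\chi(x-h)+h^2/2}{f(x-h)}\le\frac{\chi(x)}{f(x)}.$$

By convexity, $h^2/2\le\chi(x)-\chi(x-h)\le hx^2/2$. Hence $h\le x^2$, and induction gives $x^t\ge1/(2t+2)$.

On $(0,\frac12]$ we have $g_1,g_2\ge2$. Moreover, $g_0$ is at least a positive constant times

$$(\chi/f)'=\frac{x^2\,(f/2-xf'/6)}{f^2}\ge\frac{3x^2}{4f^2}.$$

The bound follows. Q.E.D.

#### A.2.3 Optimality of the Rate

**Theorem 3.** Let $m,K\ge2$, $c=1/(4\cdot10^6)$ and $0<\varepsilon^2\le cL\Delta$. There is an instance with convex losses, satisfying Assumption 1, with the following property.

Let one designated client be online only in rounds $0,\tau,2\tau,\dots$, and let all other clients always be online. Consider any method, possibly randomized, whose steps are almost surely $k$-safe for Problem (1) on every convex instance satisfying Assumption 1. Then, almost surely and for the measure $\sigma$ of either problem:

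1. if $k<r$, then $\sigma(\omega^t)>\varepsilon$ for all $t$;
2. if $r\le k\le K$, then $\sigma(\omega^t)>\varepsilon$ for all $t\le c\,\Lambda L\Delta/\varepsilon^2$.

Safety for Problem (2) implies safety for Problem (1). Theorem 2(1) is therefore optimal for both problems, up to an absolute constant.

Proof: In Part 1 we construct the instance, and in Part 2 we show that safe steps on it are sparse. Part 3 bounds the progress between two reports of the designated client. Part 4 adds up these bounds.

**[Part 1].** Each layer has one parameter. Write $\omega=(w,x)\in\mathbb R^{r-1}\times\mathbb R^{K'}$, and let $\omega^0=0$. Put

$$A=120\varepsilon,\qquad a=A/\sqrt{K'},\qquad\beta=A\sqrt{r-1}.$$

The assumption on $\varepsilon$ gives $A^2\le L\Delta/256$. Define the linear functions

$$s=a\sum_lx_l,\qquad D_i=\beta w_i-s\quad(i<r),\qquad D_r=2s-\frac\beta{r-1}\sum_{i<r}w_i.$$

They satisfy

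$$s=D_r+\frac1{r-1}\sum_{i<r}D_i.\tag{8}$$

Let $\psi$ be the convex function with $\psi(z)=-z$ for $z\le\frac12$, $\psi(z)=-z+(z-\frac12)^2$ on $[\frac12,1]$, and $\psi(z)=-\frac34$ for $z\ge1$. Set $\Delta_r=\Delta$, and $\Delta_i=(r-1)\Delta$ for $i<r$. For a large constant $C_0$, define

$$F_i=C_0b_i+\Delta_i\,\psi(D_i/\Delta_i),\qquad b_i=\begin{cases}2,&i\le\lfloor r/2\rfloor,\\1,&\lfloor r/2\rfloor<i\le r.\end{cases}$$

If $m>r$, add $\lfloor m/2\rfloor-\lfloor r/2\rfloor$ copies of client $1$ and $\lceil m/2\rceil-\lceil r/2\rceil$ copies of client $r$. The set $H=\{i:b_i=2\}$ then has $\lfloor m/2\rfloor$ elements. The designated client is client $r$.

These losses are convex, and they are positive for large $C_0$. We have $\|\nabla D_i\|^2=rA^2$ for $i<r$ and $\|\nabla D_r\|^2=5A^2$. Each gradient is therefore Lipschitz with constant at most $10A^2/\Delta\le L/2$. Also, $F_r(0)-\inf F_r=3\Delta/4$. Thus Assumption 1 holds.

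Let

$$\mathcal R=\{\omega:\ D_i(\omega)\ge0\text{ for all }i,\ \ s(\omega)\le\Delta/2\}.$$

By (8), $D_i\le\Delta_i/2$ on $\mathcal R$. Hence $F_i=C_0b_i-D_i$ and $g_i=-\nabla D_i$ there.

We show that $\sigma>\varepsilon$ on $\mathcal R$. Put $\vartheta=|H|/m\in[\frac13,\frac12]$. By (4), as $C_0\to\infty$,

$$\sum_{i\in H}q_i\longrightarrow\frac{\vartheta(1-\vartheta)}{1+3\vartheta}\ge\frac1{10}$$

uniformly on $\mathcal R$. Fix $C_0$ so that this sum is at least $1/12$ on $\mathcal R$.

Choose a direction $v$ with equal $x$-coordinates such that $D_i(v)=49\varepsilon$ for $i\in H$ and $D_i(v)=\varepsilon$ otherwise. Equation (8) determines $s(v)\in(0,50\varepsilon]$, and the $w$-coordinates are then $(D_i(v)+s(v))/\beta$. It follows that

$$\|v\|^2\le(50^2+99^2)\,\varepsilon^2/A^2<1.$$

On $\mathcal R$, every client has $-g_i\cdot v\ge\varepsilon$. By (4),

$$-g_0\cdot v=\frac\varepsilon3\Big(\sum_iq_i+48\sum_{i\in H}q_i\Big)\ge\varepsilon .$$

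Thus $\sigma\ge\varepsilon/\|v\|>\varepsilon$ on $\mathcal R$, for both problems.

**[Part 2].** Consider a $k$-safe step $h$ from a point of $\mathcal R$, and a group $B$ with $h_B\ne0$. Extend $h_B$ by zeros. Condition (S2) gives $D_i(h_B)>0$ for all $i$, so $s(h_B)>0$ by (8). Since $\beta w_i=D_i+s$, every $w$-coordinate of $h_B$ is positive.

Therefore $B$ contains all $r-1$ layers of $w$ and at least one layer of $x$. If $k<r$, no group can move, which proves statement 1.

Now let $k\ge r$. Since $r\ge2$ and the groups are disjoint, at most one group moves. Each step thus changes at most $k'$ coordinates of $x$, and it decreases neither $s$ nor any $D_i$.

Write $s^t=s(\omega^t)$, and let $T$ be the first round with $s^T>\Delta/2$. All earlier models lie in $\mathcal R$. We may assume that $T$ is finite, and it remains to bound it from below. For $t<T$, convexity and (8) give

$$F_r(\omega^t)-F_r(\omega^{t+1})\le D_r(\omega^{t+1}-\omega^t)\le s^{t+1}-s^t.\tag{9}$$

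**[Part 3].** Assume for now that the method is deterministic. Fix $j$ with $j\tau<T$, and consider the window $j\tau\le t\le\min\{(j+1)\tau,T\}$. Let $M_j$ be the coordinatewise maximum of $x^0,x^\tau,\dots,x^{j\tau}$. Within the window, put

$$p^t=(x^t-M_j)_+,\qquad Z_t=\|p^t\|_1.$$

Then $p^{j\tau}=0$. By Part 2, each $p^t$ has at most $\min\{\tau k',K'\}\le Nk'$ nonzero coordinates.

Consider a step in the window with $Z_{t+1}>Z_t$. Define $\zeta\in\mathbb R^{K'}$ by

$$\zeta_l=\begin{cases}1/\sqrt{k'},&p^{t+1}_l>0\text{ and }x_l^{t+1}\ne x_l^t,\\1/\sqrt{Nk'},&p^{t+1}_l>0\text{ and }x_l^{t+1}=x_l^t,\\0,&p_l^{t+1}=0.\end{cases}$$

Since $\|\zeta\|^2\le2$, the function

$$\varphi(\omega)=\frac L8\big(\zeta\cdot x-\zeta\cdot M_j\big)_+^2$$

is nonnegative, convex and $L/2$-smooth. Its value and gradient vanish at every model where client $r$ has reported so far, including $\omega^0$.

Replacing $F_r$ by $F_r+\varphi$, with all other losses unchanged, therefore gives a convex instance satisfying Assumption 1. On this instance the method produces the same models up to $\omega^{t+1}$. Condition (S1) for the modified instance, together with (9), gives

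$$\varphi(\omega^{t+1})-\varphi(\omega^t)\le s^{t+1}-s^t.\tag{10}$$

Put $\alpha=\zeta\cdot p^{t+1}$ and $\alpha'=\zeta\cdot p^t\ge 0$. Then $\varphi(\omega^{t+1})=L\alpha^2/8$ and $\varphi(\omega^t)\le L\alpha'^2/8$. Moreover,

$$\alpha\ge\frac{Z_{t+1}}{\sqrt{Nk'}},\qquad\alpha-\alpha'\ge\frac{Z_{t+1}-Z_t}{\sqrt{k'}}.$$

The second inequality holds because a coordinate with $p_l^{t+1}=0$ contributes a nonpositive amount to $Z_{t+1}-Z_t$. Since $\alpha^2-\alpha'^2\ge\alpha(\alpha-\alpha')$, inequality (10) yields

$$s^{t+1}-s^t\ge\frac{L\,Z_{t+1}(Z_{t+1}-Z_t)}{8k'\sqrt N}.\tag{11}$$

Let $Z_*=16ak'\sqrt N/L$. By (11), every step in the window satisfies either $Z_{t+1}\le Z_*$ or $a(Z_{t+1}-Z_t)\le\frac12(s^{t+1}-s^t)$. Induction on $t$ gives

$$aZ_t\le aZ_*+\tfrac12\big(s^t-s^{j\tau}\big)\tag{12}$$

throughout the window.

**[Part 4].** There are $J=\lceil T/\tau\rceil$ windows. We have $M_0=0$, and $M_{j+1}-M_j$ is the final vector $p$ of window $j$. Hence $x^T$ is coordinatewise at most the sum of the final vectors $p$ of all $J$ windows. Summing (12) gives $s^T\le JaZ_*+s^T/2$. Since $k'/K'\le2/\rho$,

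$$\frac\Delta2<s^T\le2JaZ_*=\frac{32JA^2k'\sqrt N}{LK'}\le\frac{64JA^2\sqrt N}{L\rho}.$$

Thus $J>\rho L\Delta/(128A^2\sqrt N)\ge2$, and

$$T>(J-1)\tau\ge\frac{J\tau}2>\frac{\Lambda L\Delta}{256A^2}\ge c\,\Lambda\frac{L\Delta}{\varepsilon^2}.$$

This proves statement 2 for deterministic methods.

For a randomized method, note that $\zeta$ ranges over a finite set. The perturbations $\frac L8(\zeta\cdot x-b)_+^2$ with rational $b\ge0$ therefore form a countable family. For almost every random seed, the method is safe on the original instance and on all these perturbations. Fix such a seed. Taking rational $b\downarrow\zeta\cdot M_j$ recovers (10), and the rest of the proof is unchanged. Q.E.D.

### A.3 Related Work and Difference

**[FedLF].** The fairness objective, the layer-wise direction, layer merging and the reuse of stored gradients all appear in Pan et al. [8]. Their $O(1/T)$ rate concerns the squared norm of the layer-wise direction. Proposition 1 shows that this quantity does not control Pareto stationarity. Their rule may merge the whole model, and their argument for absent clients assumes that the update is a descent direction for those clients. Theorems 1 and 2 control $\sigma$ itself, bound the size of the merged group, and prove descent for absent clients.

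**[Model-level methods].** Steepest common descent is due to Fliege and Svaiter [2]. Its sublinear and linear rates are established in [3]. Hu, Ho and Yu [5] analyze general non-conflicting aggregation rules, and Sampaio [10] gives oracle lower bounds for Pareto stationarity. For Problem (1) with $k=K$ and $\tau=1$, Theorem 2 has the known rates. The merit function argument in its Part 2 is standard [12].

**[Block methods].** Hu and Yu [6] choose a partition from the sparsity pattern of the objectives. Hoang et al. [4] use a fixed partition and prove that accumulation points are stationary within each block separately. CRAFT [14] imposes layer-wise alignment constraints when they are feasible, and states its main convergence theorem for full participation.

The closest result is that of Santa Cruz Calderón et al. [11]. They show that monotone steps on the blocks of a fixed partition cannot reach Pareto stationarity in general. They then obtain $O(\varepsilon^{-2})$ iterations for Lipschitz gradients by falling back on a step in all variables, and they also treat Hölder gradients. Their Proposition 3.1 already contains the obstruction behind Theorem 3(1). We show that groups of $m$ layers suffice, and we determine the cost of every larger group size jointly with the cost of absent clients.

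**[Sparse decompositions].** For $k=m$, the decomposition in Lemma 2 is Rockafellar's conformal decomposition [9]. Tseng and Yun [13] used that decomposition to select working sets in linearly constrained coordinate descent. The ratio $(K-m+1)/(k-m+1)$ also occurs in column subset selection [1]. Our use of the decomposition depends on Lemma 2(c), which controls the drift over several steps.

**[Lower bounds].** Changing an instance away from the observed points is the classical resisting-oracle idea [7]. Here it is applied to the safety requirement. Combined with the coordinatewise maxima $M_j$, it produces the factor $\max\{\rho\sqrt\tau,\tau\sqrt\rho\}$.

## B Limitation Analysis and Future Work

(1) The analysis uses exact losses and gradients and a known smoothness constant. It does not cover stochastic gradients or several local epochs.

(2) Theorem 3 applies when clients report only at the broadcast model. It uses the strict inequality in (S2), which is the inequality that FedLF imposes. It does not cover protocols that query additional trial models.

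(3) We count communication rounds. The construction in Lemma 2 is a finite pivoting procedure whose running time we do not bound. Its groups need not consist of adjacent layers, and Step 3 leaves the other layers fixed. On the instance of Theorem 3, every safe method must leave them fixed too.

(4) If $m\ge K$, Theorem 3 shows that merging the whole model is unavoidable in the worst case, and then $\Lambda=\tau$. A nontrivial merging bound requires a finer partition, for example into tensors or channels. The proofs apply to any partition of the parameters.

(5) We do not prove that the linear rate in Theorem 2(2) is optimal.
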